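# Near-Optimal Pick-n-Swap Rearrangement on Lattices: Upper and Lower Bounds from the h-Index of the Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

In pick-n-swap rearrangement, a robot that holds one item sorts the $n$ items of a full lattice, paying for each operation and for its travel. In two or more dimensions, the published near-optimality guarantees assume a random start configuration. We study the worst case at every level of item distinguishability. Let $h$ be the largest number such that $h$ item types have at least $h$ items each.

For fixed dimension, fixed ratio of the two costs, and fixed $\varepsilon>0$, we compute a $(1+\varepsilon)$-optimal plan in time $\exp((h\log n)^{O(1)})$. Conversely, for any fixed cost ratio, every inventory on a square lattice has start and goal configurations that encode a gap satisfiability problem with $\Omega(h)$ variables. For efficiently computable families of such inventories, a quasi-polynomial approximation scheme therefore exists if $h$ is polylogarithmic. None exists if $h=(\log n)^{\omega(1)}$, under the Exponential Time Hypothesis.

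We also examine sorted goal patterns. At a fixed cost ratio, sorting into square blocks has a quasi-polynomial scheme for any number of types. If the number of operations must be minimized first, then minimizing travel for sorting into columns has no polynomial-time scheme unless P = NP.

## 1 Introduction

Shelves, trays, and storage grids rarely hold items that are all different or all alike. A typical inventory has some products in many copies and many products in a few copies. A robot that restores order must decide which copy goes to which cell, and in what sequence.

Yu [1] formalized this task with the *pick-n-swap* model, distinguishing a fully-labeled from a partially-labeled setting. On a line, both can be solved in polynomial time when operations are minimized first and travel second. In two dimensions, minimizing travel is NP-hard. Cycle following nevertheless has an optimality ratio tending to one on random start configurations, for labeled items and for two sorted goal patterns. Non-random configurations are left open in [1].

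We ask for which inventories near-optimal plans can be computed on *every* instance. Neither the number of types nor the number of copies per type decides this alone. The relevant quantity is the **h-index** of the inventory: the largest $h$ such that at least $h$ types have at least $h$ items each. Let $\rho$ be the cost of an operation divided by the cost of unit travel. Our contributions are the following.

- For fixed dimension, $\rho$, and $\varepsilon$, a $(1+\varepsilon)$-optimal plan can be computed deterministically in time $\exp((h\log n)^{O(1)})$, for arbitrary start and goal configurations (Theorem 3.1). This is quasi-polynomial for labeled items, for a few types, for any number of types with a few copies each, and for mixtures of these.
- For fixed $\rho$, *every* inventory on a square lattice can be arranged to encode gap satisfiability on $\Omega(h)$ variables (Theorem 4.1). The reduction chooses both the start and the goal. In particular, the planar partially-labeled problem has no polynomial-time approximation scheme unless P = NP. The exponents in the upper and lower bounds are polynomially related, up to logarithmic factors, but are not equal.
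- For fixed dimension and $\rho$, there is a quasi-polynomial scheme regardless of $h$ when the goal regions are fat. This covers the block pattern of [1] (Theorem 3.2).
- The restriction on $\rho$ is needed. If operations are minimized first, or if $\rho$ is proportional to the side of the lattice, approximation within some constant factor is NP-hard. This holds with at most four items per type, and also for the column pattern of [1] (Theorem 5.1).

**Related work.** Gao and Yu [2] extend pick-n-swap to end-effectors with several buffers. Han et al. [3] prove NP-hardness for tabletop rearrangement. The closest classical model is the swapping problem of Anily and Hassin [4], who give a $2.5$-approximation in general metrics. That problem is solvable exactly on a line [5]. A labeled instance with one long cycle and many tiny ones is essentially Ordered TSP, for which the general-metric ratio was recently improved from $1.868$ [6] to $1.791$ [7].

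Euclidean TSP has polynomial-time approximation schemes [8, 9]. We use Arora's shifted dissection [8], with nested portals as in Talwar [10]. Das and Mathieu [11] obtain a quasi-polynomial scheme for vehicle routing by counting rounded route pieces. Treating badly cut objects separately follows Cohen-Addad, Feldmann, and Saulpic [12]. The new difficulty here is that arbitrarily many types, each with its own assignment choices, can cross one box of the dissection. Cycle following and cycle switching come from [1], and merging cycles by exchanging goals goes back to Gilmore and Gomory [13]. The index is named after Hirsch [14].

**Organization.** Sec. 2 defines the problem. Sec. 3 develops the approximation scheme, and Sec. 4 proves the lower bound for every inventory. Sec. 5 treats the objective that minimizes operations first. Sec. 6 concludes.

## 2 Rearrangement on Lattices: Problem Formulation

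The lattice is an $m_1\times\dots\times m_d$ box of $n$ integer points, called *cells*. Cell $v$ starts with an item of type $\sigma(v)$ and must end with one of type $\tau(v)$. It is *correct* if $\sigma(v)=\tau(v)$ and *misplaced* otherwise. Each type occurs equally often in $\sigma$ and $\tau$. The list of these multiplicities is the *inventory*.

The robot starts and ends empty-handed at a corner cell $p_0$. An operation at a cell picks up an item, places an item in an empty cell, or swaps the held item with the stored one. Regarding the empty hand as a dummy item, every operation is a swap. A plan with operations at $p_1,\dots,p_N$ costs

$$J=c_pN+c_t\sum_{i=0}^{N}\|p_i-p_{i+1}\|_2,\qquad p_{N+1}=p_0. \tag{1}$$

We scale so that $c_t=1$ and $c_p=\rho\ge0$, and write OPT for the minimum cost. The *sequential objective* instead minimizes travel among the plans with the fewest operations.

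Two goal patterns on an $m\times m$ lattice with $m$ types are studied in [1]. In pattern $A$, each type fills a $\sqrt m\times\sqrt m$ block. In pattern $B$, each type fills a column.

**Remark 1.** If the inventory has index $h$, then at most $h$ types have more than $h$ items. Also, $h\le\sqrt n$.

**Remark 2.** An *approximation scheme* returns a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ for each fixed $\varepsilon>0$. It is *quasi-polynomial* if it runs in time $\exp((\log n)^{O(1)})$. Distances are evaluated to a relative precision that is absorbed in $\varepsilon$. ETH denotes the Exponential Time Hypothesis.

## 3 An Approximation Scheme in Any Fixed Dimension

Fix $d$ and $0<\varepsilon<1/2$. Constants in cost estimates depend only on $d$, while constants in running times may also depend on $\varepsilon$. Choose an integer $1\le b\le n$. A type is *small* if it has at most $b$ items and *large* otherwise. Let $q$ be the number of large types.

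### 3.1 Cycle Following and Route Systems

We first remove the order of operations from the problem. A *walk* is a finite sequence of integer points, joined by straight segments. A **route system** consists of:

- a set $U$ of cells containing all misplaced cells, and a permutation $\pi$ of $U$ with $\tau(\pi(v))=\sigma(v)$;
- a walk $P_v$ from $v$ to $\pi(v)$ for each $v\in U$;
- a set $E\subseteq U$ of *entries*, and a collection of closed walks called *loops*.

Repeated application of the following rules must make every $P_v$ active.

1. The point $p_0$ is *visited*, and so is each point in the sequence of an active walk or loop.
2. A loop is *active* once one of its points is visited.
3. $P_v$ is *active* once $v$ is a visited entry or $P_{\pi^{-1}(v)}$ is active.

The cost is the total length of the walks and loops, plus $\rho(|U|+|E|)$.

**Lemma 3.1.** *A plan with $N$ operations yields a route system of the same length with $|U|+|E|\le N$. A route system can be converted in polynomial time to a plan of no greater length with at most $|U|+|E|$ operations.*

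*Proof.* Given a plan, assign each move to the item being held, including the dummy. Let $U$ be the cells whose item ends elsewhere, and let $P_v$ be the trajectory of the item from $v$. The other trajectories are closed and become loops. For each cycle of $\pi$, put its first operated cell in $E$.

The last operation at $v\in U$ deposits another item of the same cycle, so it is not the first operation on that cycle. Hence $N\ge|U|+|E|$. By induction over time, the trajectory of the held item is active. Indeed, an item lifted for the first time lies at a visited cell. Either its trajectory is a loop, or the entry of its cycle has already been visited.

Conversely, clamp all points coordinatewise into the lattice. This fixes cells and increases no length. Start at $p_0$. At every point, recursively run each unstarted loop through it, and each unstarted cycle that has an entry there. To run a cycle, park the held item at the entry by swapping, then follow the cycle's walks and swap at the end of each. The last swap recovers the parked item.

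Different cycles operate on different cells, so nested runs do not interfere. Every active walk is run, and a cycle of $k$ cells takes $k+1$ operations. ∎

Starting from a misplaced cell, follow $\pi$ through correct cells until the next misplaced cell. We call the concatenated walk a *trip*. For each type, the trips match the misplaced cells that hold it with the misplaced cells that need it.

Let $\phi$ be a minimum-length matching of this kind, extended by $\phi(v)=v$ on correct cells. For a set $G$ of pairs $(v,\phi(v))$, use the following notation:

- $S_G$ and $T_G$ are its start cells and goal cells;
- $w(G)$ is the total length of its pairs;
- $\mu(G)$ is its number of misplaced start cells;
- $\Delta(G)$ is the diameter of $S_G\cup T_G$.

Then

$$w(\phi)+\rho\,\mu(\phi)\le\mathrm{OPT}. \tag{2}$$

Simply following $\phi$ is not near-optimal, because other assignments may carry the robot past other cycles. The next lemma lets us return to $\phi$ on part of the instance while keeping that benefit.

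**Lemma 3.2 (reset).** *Suppose that, for $v\in U$, we have $v\in S_G$ exactly when $\pi(v)\in T_G$. At an extra cost of at most $2(w(G)+\rho\mu(G))$, the walks starting in $S_G$ can be replaced by the straight walks from $v$ to $\phi(v)$, for misplaced $v\in S_G$. All previously visited points remain visited, and all other walks $P_v$ remain active, even if the new straight walks are ignored.*

*Proof.* Follow each old walk $P_v$ by the segment from $\pi(v)$ to $\phi^{-1}(\pi(v))$. These pieces join into closed walks, which we declare loops. Add the straight walks, and remove the correct cells of $G$ from $U$ and $E$. Make all misplaced cells of $S_G\cup T_G$ entries. This adds length $2w(G)$ and at most $2\mu(G)$ entries.

Repeat the old activation sequence. When a replaced $P_v$ was activated, $v$ was visited. The loop containing $P_v$ is now activated instead, and it visits $\pi(v)$. That cell is either an entry or a correct cell whose walk was also replaced. The sequence can therefore continue. Each new straight walk starts at a visited entry. ∎

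### 3.2 Algorithm Description

Put $\Gamma=(1+\rho)/\varepsilon$, and let $\Lambda$ be the least power of two that is at least $b^2\Gamma^4$.

**Forming groups.** In the first phase, the pairs of $\phi$ are partitioned into *groups*. Each large type forms one group. For a small type, begin with single pairs. Merge two groups $G,G'$ of that type whenever the distance between their cell sets is at most $\Gamma\max\{w(G),w(G')\}$. A final group of a small type arises from fewer than $b$ merges, so

$$\Delta(G)\le b\,\Gamma\,w(G). \tag{3}$$

**Assigning groups to boxes.** In the second phase, let $\ell$ be the least power of two that is at least every $m_i$. Number coordinates from zero and translate the lattice by a uniformly random vector in $\{0,\dots,\ell-1\}^d$. Recursively halve the root cube $\{0,\dots,2\ell-1\}^d$ into *boxes*.

A group with $\Delta(G)=0$ is a single correct cell and is declared *frozen*. For another group, let $s$ be the least power of two that is at least $\Gamma^2\Delta(G)$.

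- If $s\ge2\ell$, assign $G$ to the root.
- Otherwise, if one box of side $s$ contains all cells within distance $\Gamma\Delta(G)$ of $S_G$, assign $G$ to that box.
- Otherwise, freeze $G$.

The cells in question have diameter at most $3\Gamma\Delta(G)$, so the last case has probability at most $3d/\Gamma$. Let $\Phi$ be the sum of $w(G)+\rho\mu(G)$ over frozen groups. By (2),

$$\mathbb E\,\Phi=O(\varepsilon)\,\mathrm{OPT}. \tag{4}$$

A group of a small type is *rounded* if its box has side $s>\Lambda$. All other unfrozen groups are *explicit*. At most $q+\Lambda^d$ explicit groups are assigned to one box, since groups have disjoint sets of start cells.

For a rounded group in a box of side $s$, put $\delta=s/\Lambda>1$. Let $\hat v$ be the point obtained by rounding the coordinates of $v$ down to multiples of $\delta$. By (3), $\delta\le2w(G)/(b\Gamma)$. Consequently,

$$b(\delta+\rho)\le2\varepsilon\,w(G). \tag{5}$$

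Thus we can afford $O(\delta+\rho)$ for each item of a rounded group.

**Choosing portals.** Let $\beta=\Theta(\varepsilon/\log n)$ be a power of two below one. The *portals* of a box of side $s$ are its points with coordinates divisible by $\max\{1,\beta s\}$. The *edges* of a box join all ordered pairs of portals of its children.

Suppose the smallest box containing $u$ and $v$ has side $s$. Their *portal path* rounds $u$ down to a portal in each successively larger box up to that one, crosses to the corresponding portal for $v$, and descends to $v$. It uses only edges of that box and its descendants, and has length $\|u-v\|+O(\beta s)$. For fixed cells $u,v$, side $s$ occurs with probability $O(\|u-v\|/s)$. Summing over $s$, the expected extra length is $O(\varepsilon)\|u-v\|$.

**Finding a sketch.** In the third phase, walks are replaced by flows. There are three kinds of *commodities*:

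- each explicit group, assigned to its box;
- each *class* $(Q,x,y)$, assigned to $Q$, where $Q$ has side $s>\Lambda$ and $x,y\in Q$ have coordinates divisible by $s/\Lambda$;
- a commodity $0$ for loops, assigned to the root.

A commodity may use the edges of its box and of that box's descendants. The purpose of classes is that all rounded groups of a box, however numerous, share only $\Lambda^{2d}$ commodities.

A **sketch** makes the following choices.

1. It chooses sets $E\subseteq U$ of start cells of explicit groups, with $U$ containing all misplaced ones.
2. For each rounded group $G$, it deletes some correct cells from both $S_G$ and $T_G$ and selects a bijection between what remains. A selected pair $(v,v')$ has class $(Q,\hat v,\hat v')$, where $Q$ is the box of $G$. Let $n_\kappa$ count the selected pairs of class $\kappa$.
3. It chooses a nonnegative integer flow for each commodity. An explicit group $G$ has a unit supply at each cell of $S_G\cap U$, and a unit demand at each cell of $T_G$ that is misplaced or in $U$. A class $\kappa=(Q,x,y)$ sends $n_\kappa$ units from $x$ to $y$. Commodity $0$ is a circulation.

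Its *activation graph* has a node $p$ for every point, and a node $(p,\kappa)$ for every point in the box of commodity $\kappa$. The arcs are:

- $(p,\kappa)\to p$, always;
- $(p,\kappa)\to(p',\kappa)$, if $\kappa$ has positive flow from $p$ to $p'$;
- $p\to(p,0)$, and $x\to(x,\kappa)$ for each class $\kappa=(Q,x,y)$;
- $v\to(v,G)$, if $v\in E\cap S_G$;
- $(v,G')\to(v,G)$, if $v\in U\cap S_G\cap T_{G'}$ and both groups are explicit.

We require that $p_0$ reach every misplaced cell, every $(v,G)$ with $v\in U\cap S_G$, and the source $x$ of every class with $n_\kappa>0$. The cost of a sketch is the total length of its flows plus $\rho(|U|+|E|)$.

### 3.3 Algorithm Outline and Optimality Properties

> **Algorithm 1: SketchPlan**
>
> 1. Compute $\phi$ and form the groups.
> 2. For each of the $\ell^d$ translations:
>    - assign groups to boxes;
>    - find a cheapest sketch with polynomially bounded flows;
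>    - convert it to a route system and then to a plan.
> 3. Return the cheapest plan.

We assume $\rho\le n$. Otherwise, a shortest-path search over all $n^{O(n)}$ configurations meets the time bound of Theorem 3.1.

**Lemma 3.3.** *For every translation there is a sketch with flow values $n^{O(1)}$, and the expected cost of this sketch is $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Begin with the route system of an optimal plan. Its cost is $O(n^2)$, so it has $O(n^2)$ nonzero segments. We modify it in five steps.

*(a) Separate the groups.* Mark a group $G$ of a small type if a walk starting in $S_G$ or ending in $T_G$ is longer than $\Gamma w(G)$. By the merging rule, a walk between different groups marks both. Lemma 3.2 therefore applies to the union of the marked groups.

Each walk marks at most two groups, so their weights sum to at most $2\,\mathrm{OPT}/\Gamma$. Since $\mu(G)\le w(G)$, the reset costs at most $4\varepsilon\,\mathrm{OPT}$. Every $P_v$ now starts and ends in the same group.

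*(b) Shorten long walks.* If a walk of $G$ is longer than $\Gamma\Delta(G)$, replace it by a straight walk. Close the old walk into a loop with one more segment. This preserves activation and adds at most $2\Delta(G)$ per walk, or $O(\varepsilon)\mathrm{OPT}$ in total.

Steps (a) and (b) do not depend on the translation. After them, the walks of every unfrozen group stay in its box.

*(c) Remove frozen groups.* Reset the frozen groups at cost at most $2\Phi$, and discard their new straight walks. By Lemma 3.2, the remaining activation is unaffected.

*(d) Round.* Extend each walk of a rounded group, from $v$ to $v'$, so that it runs from $\hat v$ to $\hat v'$. Add a loop between $v$ and $\hat v$, and make $v'$ an entry. By (2) and (5), this costs $O(\varepsilon)\mathrm{OPT}$. Select these pairs $(v,v')$, and retain in $U$ and $E$ only start cells of explicit groups.

*(e) Pass to flows.* Replace each segment by its portal path and count edge traversals for each commodity. A segment added in (d) lies in a box of side $\delta$, so its portal path has length $O(\delta)$. Every other segment belongs to a list fixed before the translation: the segments present after (b), together with the pairs of $\phi$. That list has length $O(\mathrm{OPT})$, so its expected extra length is $O(\varepsilon)\mathrm{OPT}$.

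It remains to check reachability, by following the activation sequence after (c). Loops are entered through the arcs $p\to(p,0)$. When a rounded walk from $v$ is activated, $v$ is visited, so the added loop reaches $\hat v$ and hence its class. An explicit walk is activated by an entry, an explicit predecessor, or a rounded predecessor. The first two cases have their own arcs, and (d) supplied an entry for the third.

Thus all required nodes are reached. Equation (4) completes the cost bound. ∎

**Lemma 3.4.** *A sketch can be converted in polynomial time to a route system, at an extra cost of at most $2\Phi+O(\varepsilon)\mathrm{OPT}$.*

*Proof.* Consider a class $(Q,x,y)$ with $n_\kappa>0$. Add $n_\kappa$ return arcs from $y$ to $x$, take an Euler circuit of the component containing $x$, and cut it at those arcs. This gives $n_\kappa$ walks from $x$ to $y$ that cover the component.

Give one walk to each selected pair $(v,v')$ of the class, and extend it to run from $v$ to $v'$. Add a loop between $\hat v$ and $v$, and make $v$ an entry. All other components of class flows, and all components of commodity $0$, are Eulerian and become loops.

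For every misplaced start cell $v$ of a frozen group, use the straight walk to $\phi(v)$ and make $v$ an entry. Add the start cells of all these walks to $U$. By (5), the extra cost is as claimed.

The explicit flows must be decomposed jointly, because an arbitrary decomposition could lose reachability. Form a directed multigraph with one layer for each explicit flow and a private path for each walk just constructed. For every $v\in U$, add a *cell arc* from the node where the item for $v$ arrives to the node where the item from $v$ departs. This graph is balanced.

Take an Euler circuit in each component and cut it at the cell arcs. Each piece stays in one layer or private path, so it joins a cell holding some type to a cell needing that type. These pieces define $\pi$ and the walks $P_v$. Each component with a cell arc gives exactly one cycle of $\pi$. The other components become loops.

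Induction along the activation graph now establishes three facts:

- A reached point is visited.
- A reached node $(p,G)$ lies in a component whose cycle is active.
- If a node $(p,\kappa)$ of a class or of commodity $0$ is reached, then $p$ is visited and everything formed from its flow component is active.

For the second fact, an arc into an explicit layer either stays in one component or comes from a visited entry. For the third, a class is entered only at its source $x$. Visiting $x$ activates the added loops, and these visit the entries of all its selected pairs. Components that became loops are activated by rule 2. The first fact follows from the other two.

Finally, every $v\in U$ lies on an active cycle. The sketch requires $(v,G)$, $\hat v$, or $v$ to be reached, according as the group of $v$ is explicit, rounded, or frozen. ∎

**Lemma 3.5.** *If at most $q'$ large groups are assigned to each box, a cheapest sketch with flow values $n^{O(1)}$ can be found in time*
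$$\exp\!\big(O((q'+\Lambda^{2d})\log^{2d+2}n)\big).$$

*Proof.* For each box, first list all vectors $(n_\kappa)$ that its rounded groups can produce, with one witness per vector. Add the groups one at a time. Each has at most $2^b b!$ selections, and the list never has more than $(n+1)^{\Lambda^{2d}}$ vectors. The rest of a sketch depends on the selections only through these vectors.

Certify reachability by giving every node a polynomially bounded rank, or rank $\infty$. Required nodes must have finite rank. Each node of finite rank other than $p_0$ must have an incoming arc from a node of smaller rank.

Run a dynamic program upward through the boxes. A box and its ancestors have $K=O((q'+\Lambda^{2d})\log n)$ commodities. The state of a box records $n_\kappa$ for the classes of its proper ancestors. For each portal $p$, it also records data for the node $p$ and the nodes $(p,\kappa)$ of those ancestors' commodities:

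- the rank;
- whether a suitable incoming arc has been found;
- the flow imbalance accumulated so far.

At a single-point box, choose ranks and membership in $U$ and $E$. Account for the supplies, demands, and activation arcs at that point.

At a larger box, combine child states that agree on the numbers $n_\kappa$, and enumerate flows on the edges of the box. Check the box's own class vector against the precomputed list. When a node leaves the state, check that its imbalance is zero and its rank conditions hold. No later edge is incident to it. At the root, check all remaining nodes.

This enforces exactly the conditions of a sketch. A box has $O(\log^{2d}n)$ edges, so its states and transitions number $n^{O(K\log^{2d}n)}$. There are polynomially many boxes. ∎

**Theorem 3.1.** *Fix $d$ and $\varepsilon$. If all but $q$ types have at most $b$ items, a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*
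$$\exp\!\Big(O\big((q+b^{4d}(1+\rho)^{8d})\log^{2d+2}n\big)\Big).$$
*For fixed $\rho$ and an inventory of index $h$, the time is $\exp(O(h^{4d}\log^{2d+2}n))$.*

*Proof.* By (4) and Lemmas 3.1, 3.3, and 3.4, the plans produced by SketchPlan have average cost $(1+O(\varepsilon))\mathrm{OPT}$. Rescale $\varepsilon$ and apply Lemma 3.5. For the last claim, take $b=h$ and use Remark 1. ∎

### 3.4 Aggregated Goal Configurations

Pattern $A$ has the largest possible index, $h=\sqrt n$. Its geometry, however, keeps the types apart. Call a goal configuration *$\alpha$-fat* if every type whose goal cells have diameter $D$ has at least $\alpha D^d$ goal cells. Pattern $A$ is $\tfrac12$-fat.

**Theorem 3.2.** *For fixed $d,\rho,\alpha$, and $\varepsilon$, instances with an $\alpha$-fat goal and an arbitrary start configuration can be approximated within $1+\varepsilon$ in time $\exp(O(\log^{2d+2}n))$.*

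*Proof.* Take $b=1$. For each large type $t$, choose a goal cell $o_t$, and let $D_t\ge1$ be the diameter of its goal cells. An item of type $t$ is *remote* if it starts farther than $2\Gamma D_t$ from $o_t$. Its walk then has length at least $\Gamma D_t$. Spending $O(D_t+\rho)$ per remote item therefore costs $O(\varepsilon)\mathrm{OPT}$.

Give each remote item a new unique type. Add an auxiliary cell, located at $o_t$, that needs this new type and holds type $t$.

An original route system extends to the new instance. Continue each remote walk to $o_t$, and send the auxiliary item to that walk's old endpoint. Conversely, concatenate the two walks at each auxiliary cell. If this cell was an entry, add a loop from $o_t$ to the end of the second walk, and make that end an entry. The same cycle is then activated. Both conversions cost $O(D_t+\rho)$ per remote item.

Lemmas 3.2–3.5 apply to the new instance, with cells at one point processed successively in the dynamic program. Distinct positions were needed only for groups of small types: to count them by their start cells, and to obtain $\mu(G)\le w(G)$. Both properties still hold.

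The group of type $t$ now has diameter $O(\Gamma D_t)$. If it is assigned to a box of side $s$, then $s=O(\Gamma^3D_t)$, and the box contains its at least $\alpha D_t^d$ goal cells. Goal regions are disjoint, so $q'=O(\Gamma^{3d}/\alpha)$ in Lemma 3.5. ∎

## 4 Hardness for Every Inventory in 2D

Place items and goal cells of one type alternately around a closed curve. The items can all move forward or all move backward, and the two choices can have equal length. The type then stores one bit along the entire curve. Curves of different types can cross without exchanging their bits. We use these bits to decide whether long rows of short cycles are connected at no extra cost.

Our source of hardness is Dinur's PCP theorem [15], combined with the degree reduction of [16]. A 3-CNF formula of size $s$ can be transformed in polynomial time into one of size $s(\log s)^{O(1)}$, with boundedly many occurrences per variable. Satisfiability is preserved. If the original is unsatisfiable, every assignment violates a constant fraction of the new clauses.

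We make the clauses monotone. Replace each literal $\bar x$ by a new variable $x'$, and add the clause $\bar x\vee\bar x'$. Bounded occurrence preserves a constant gap. After adding unused variables, we obtain a *gap formula* with the following properties, for absolute constants $g$ and $\gamma>0$.

- It has $\nu$ variables and at most $\nu$ clauses.
- Each clause has at most three literals, all positive or all negative.
- The clauses are colored with $g$ colors so that clauses sharing a variable have different colors.
- It is satisfiable, or every assignment violates at least $\gamma\nu$ clauses.

Deciding gap formulas is NP-hard. By the sparsification lemma [17], ETH excludes time $\exp(O(\nu^{1-\zeta}))$ for every $\zeta>0$.

### 4.1 Construction

Let $z$ be a large constant multiple of $\nu$. Let $a$ be an even integer that is at least a large constant multiple of $1+\rho$. Put
$$k^*=16gz+1,\qquad W=16gza.$$
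*Station* $k$ is the vertical line $x=ka$, for $0\le k\le k^*$. *Strip* $k$ lies between stations $k$ and $k+1$.

Divide the stations with abscissa in $[W/8,3W/8)$ into $g$ *zones* of $4z$ consecutive stations, one per color of positive clauses. Divide those in $[5W/8,7W/8)$ in the same way for negative clauses.

Variable $i$ has one cell $u_k$ at each station $k$. Normally its height is $i$. If $i$ occurs in clause number $j$, then throughout that clause's zone its height is $\nu+3aj$, plus $0$, $1$, or $2$ according to its position in the clause. The variable also has two *bottom cells*,
$$L=(0,-W/2-i),\qquad R=(W+a,-W/2-i).$$

Each variable uses five types of its own, placed as follows.

| Type | Start cells | Goal cells |
|---|---|---|
| main | $u_k$ for even $k$, and $R$ | $u_k$ for odd $k$, and $L$ |
| left filler | $u_k$ for odd $k<8gz$ | $u_k$ for even $k<8gz$ |
| right filler | $u_k$ for odd $k$, $8gz<k<k^*$ | $u_k$ for even $k>8gz$ |
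| first single | $u_{k^*}$ | $R$ |
| second single | $L$ | $u_{8gz}$ |

Each listed cell occurs once as a start and once as a goal. Translate the construction into the corner of the lattice at $p_0$. All other cells are correct and may hold any types, including those above. Define
$$B_0=(5/2+1/\sqrt2)\,W.$$

### 4.2 Optimality Gap

**Lemma 4.1.** *If the formula is satisfiable, then*
$$\mathrm{OPT}\le\nu B_0+O\big(\nu/z+(1+\rho)/a+1/\nu\big)\nu W.$$

*Proof.* Left fillers move one station left, and right fillers move one station right. For a false variable, main items move one station right and the item at $R$ goes to $L$. For a true variable, main items move one station left, except that $u_0$ sends its item to $L$ and $R$ sends its item to $u_{k^*}$.

Use straight walks. A variable changes height $O(g)$ times, by $O(\nu a)$ each time. Its walks therefore have total length $B_0+O(\nu a)$.

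Make every misplaced cell an entry, for a total operation cost of $O(\rho\nu z)$. Add one loop through $p_0$, all bottom cells, and heights $1,\dots,\nu$ of all stations. Its length is $O(\nu z+W)$.

For each clause, join its cells at one station to this loop by a vertical loop of length $O(\nu a)$. At every station of its zone, join its cells by a loop of length at most four. The items of a satisfying variable all move in the same direction through the zone, so its cells there lie on one cycle. That cycle is activated and reaches all the small loops.

Every misplaced cell is thus visited, and Lemma 3.1 applies. ∎

**Lemma 4.2.** *Let $\eta=\gamma/(40000g)$. If some plan has travel at most $\nu B_0+\eta\nu W$, then some assignment violates fewer than $\gamma\nu$ clauses.*

*Proof.* Partition the robot's route into trips and a remainder, using Lemma 3.1. A trip is *long* if it starts or ends at a bottom cell, and *short* otherwise.

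For each variable, we have three lower bounds.

- The two singles have lengths at least $W/2$ and $W/\sqrt2$.
- The main type has one long trip of length at least $W$, or two of length at least $W/2$ each.
- There are at least $16gz$ short trips, each of length at least $a$.

These bounds sum to $B_0$. Write the total trip length of variable $i$ as $B_0+\omega_i$, where $\omega_i\ge0$. The remainder and all the $\omega_i$ sum to at most $\eta\nu W$.

*Reading the assignment.* Call $i$ *good* if $\omega_i<W/100$. Let
$$Z=\big([W/8,3W/8]\cup[5W/8,7W/8]\big)\times[0,\infty).$$
The long trips of a good variable avoid $Z$, for the following reasons.

- A bottom cell is at distance at least $\sqrt{17}\,W/8>0.51W$ from $Z$.
- A trip from $R$ to $L$ through $Z$ has length at least $\sqrt2\,W$.
- A trip from $L$ to $u_{8gz}$ through $Z$ has length at least $3W/4$.

Set a good variable to false if the trip from $R$ ends at $L$, and to true otherwise. In the true case, the same distance estimate shows that the trip to $L$ starts at an abscissa $x_1<W/8$. Likewise, the trip from $R$ ends at an abscissa $x_2>7W/8$. Assign the other variables arbitrarily.

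*Forced crossings.* For a good variable, count the starts and ends of short trips to the left of each strip. This determines the net number of crossings by the short trips of each type. It is nonzero exactly on these strips:

- for the left filler, the even strips of the left half;
- for the right filler, the odd strips of the right half;
- for a false main type, all even strips;
- for a true main type, the odd strips between $x_1$ and $x_2$ and the even strips outside that interval.

For each type, the number of these strips equals its number of short trips. All other horizontal movement by the variable's short trips therefore totals at most $\omega_i$.

Call the odd strips in $[W/8,3W/8]$ *open* for a false variable. Call the even strips in $[5W/8,7W/8]$ *open* for a true variable. No crossing of an open strip is forced, so at most $\omega_i/a$ of its short trips cross one.

*Stray travel.* Call the following parts of the route *stray*:

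- the remainder;
- all trips of variables that are not good;
- short trips longer than $1.1a$;
- other short trips that cross a strip open for their variable.

A variable that is not good contributes at most $322\omega_i$. A good variable contributes at most $11\omega_i+1.1\omega_i$. Hence
$$\text{stray length}\le400\eta\nu W=\frac{\gamma\nu W}{100g}. \tag{6}$$

A short trip that is not stray joins adjacent stations and has length at most $1.1a$. It lies in an ellipse whose foci are its endpoints, and hence within distance $0.23a$ of the segment between them.

*Violated clauses.* Suppose clause $j$ is violated. A *dash* of this clause is a rectangle
$$[ka,(k+1)a]\times[\nu+3aj,\ \nu+3aj+2]$$
with stations $k-1,\dots,k+2$ in its zone. Here $k$ is even for a positive clause and odd for a negative one. There are at least $z$ dashes.

The *frame* of a dash consists of the points at distance strictly between $0.3a$ and $0.5a$ from it. All frames are disjoint and lie in $Z$. The robot visits a cell of each dash, so it travels at least $0.2a$ within each frame.

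All this travel is stray. Long trips of good variables avoid $Z$. A non-stray short trip meeting the frame would have its segment within $0.73a$ of the dash. It would then belong to a variable of this clause and span strip $k-1$, $k$, or $k+1$. Strips $k\pm1$ are open for that variable, since the clause is violated. A trip spanning strip $k$ stays within $0.23a$ of the dash and misses the frame.

If $\gamma\nu$ clauses were violated, the stray length would be at least $0.2az\gamma\nu=\gamma\nu W/(80g)$. This contradicts (6). ∎

**Theorem 4.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every fixed $\rho\ge0$, there are a constant $C$ and a polynomial-time reduction whose inputs are:*

- *any inventory of $m^2$ items, with index $h$;*
- *a sufficiently large gap formula with $\nu\le h/C$ variables.*

*The reduction outputs start and goal configurations of that inventory on the $m\times m$ lattice, and a number $B$. If the formula is satisfiable, then $\mathrm{OPT}\le B$. Otherwise, $\mathrm{OPT}>(1+\varepsilon_0)B$.*

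*Proof.* Choose $z/\nu$ and $a$ as constants large enough that the error in Lemma 4.1 is at most $\eta\nu W/3$ for large $\nu$. Take $B=\lfloor\nu B_0+\eta\nu W/2\rfloor$. Since $B<4\nu W$, Lemma 4.2 gives the gap with $\varepsilon_0=\eta/8$.

The construction uses $5\nu$ types and $O(\nu)$ items of each. It fits in a square of side $O(\nu)$. Since $C\nu\le h\le m$, the inventory and the lattice are large enough. Put the unused items in the remaining cells, identically in the start and the goal. ∎

**Corollary 4.1.** *Fix $\rho$. For each $m$, let an inventory of $m^2$ items be computable in time polynomial in $m$, and let its index be $h_m$. Consider all start and goal configurations of these inventories on square lattices.*

1. *If $h_m\le(\log m)^{O(1)}$, there is a quasi-polynomial approximation scheme.*
2. *If $h_m\ge(\log m)^k$ for all large $m$, then ETH excludes a $(1+\varepsilon_0)$-approximation in time $\exp(O((\log m)^{k'}))$ for every $1\le k'<k$. In particular, it excludes a quasi-polynomial scheme when $h_m=(\log m)^{\omega(1)}$.*
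3. *If $h_m\ge m^{\Omega(1)}$, then $(1+\varepsilon_0)$-approximation is NP-hard.*

*Proof.* Part 1 is Theorem 3.1. For part 2, apply Theorem 4.1 with $\log m=\Theta(\nu^{1/k})$. The assumed algorithm would decide gap formulas in time $\exp(O(\nu^{k'/k}))$. For part 3, take $m$ polynomial in $\nu$. ∎

## 5 Minimizing Pick-n-Swaps First

The scheme of Sec. 3 pays for a few extra operations on each rounded item. This is affordable only when an operation is cheap compared with a long move. Without that assumption, four copies per type suffice for hardness.

We use Petrank's theorem on bounded-occurrence three-dimensional matching [18]. Consider $t=O(r)$ triples covering a set of $3r$ elements. For some constant $\gamma'>0$, it is NP-hard to distinguish whether there are $r$ disjoint triples or at most $(1-2\gamma')r$. A cover by $r+j$ triples has $3j$ excess incidences, so it contains $r-2j$ disjoint triples. In the second case, every cover therefore has at least $(1+\gamma')r$ triples.

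**Theorem 5.1.** *There is a constant $\varepsilon_1>0$ such that both of the following are NP-hard on $m\times m$ lattices:*

1. *finding a plan with the fewest operations whose travel is within a factor $1+\varepsilon_1$ of the best such plan;*
2. *approximating (1) within $1+\varepsilon_1$ when $\rho=m/18$.*

*Both statements hold for pattern $B$ with at most four misplaced cells per column. They also hold for general goals with at most four items of each type.*

*Proof.* Assume $t$ is large, and put $S=t^2$ and $m=36S$. Identify each type with its goal column. Triple $i$, for $0\le i<t$, has the cells
$$v_j=(4i,4jS)\quad(0\le j\le3),$$
$$u_0=(35S+i,0),\qquad u_j=(4i+j,3jS)\quad(1\le j\le3).$$
The four cells $u_j$ hold items of type $4i$, which the four cells $v_j$ need. Each $u_j$ will be the only misplaced cell of its column.

Call $(u_j,v_j)$ a *port*. Port $0$ is owned by a common root. The other three are owned by the elements of the triple. Order the ports of each owner cyclically. In the cell $v_j$ of a port, put the item needed by the $u$-cell of that owner's next port. All remaining cells are correct. There are $8t$ misplaced cells, and only the assignments within triples involve a choice.

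We evaluate these assignments in units of $S$, ignoring an additive $O(t)$ per trip. Three items lie at heights $3,6,9$ on the line of the goals, whose heights are $0,4,8,12$. The fourth item is at height $0$ and horizontal distance $35$.

- The *default* assignment $u_j\to v_j$ costs $35+1+2+3=41$.
- The *shifted* assignment $u_j\to v_{j-1\bmod4}$ costs $37+3+2+1=43$.
- Every non-default assignment costs at least $43$. If $u_0$ goes to $v_3$, it costs $37$ and the other items cost at least $6$. Otherwise it costs at least $35$ and the others cost at least $8$.

Let $L_0=O(tS)$ be $41tS$ plus the straight-line lengths of the remaining trips.

Suppose the trips of a plan form $k$ cycles and use non-default assignments in $x$ triples. By Lemma 3.1, the plan has at least $8t+k$ operations. Its travel is at least
$$L_0+2Sx-O(S).$$
An element that belongs to no non-default triple has a cycle of its own, which contains no root port. There are at most $k-1$ such elements. Hence the ground set has a cover of size at most $x+k-1$.

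The minimum number of operations is always $8t+1$. Indeed, if two items of a triple lie on different cycles, exchanging their goals merges those cycles. Once no such exchange remains, the root ports force a single cycle.

Suppose there are $r$ disjoint triples. Start with all default assignments and shift these triples one by one. Each shift merges three element cycles into the root cycle. The resulting plan has $8t+1$ operations and travel at most $L_0+2Sr+O(S)$.

In the other case, $x+k-1\ge(1+\gamma')r$. For the sequential objective we have $k=1$, so travel is larger by at least $2\gamma'rS-O(S)$. For $\rho=2S$, each additional cycle costs $2S$, giving the same gap in (1). Both comparison values are $O(rS)$, so the relative gap is constant.

Finally, give every correct item its own type. The argument is unchanged, and no type has more than four items. ∎

**Remark 3.** Yu [1] proves that the optimality ratio for pattern $B$ tends to one in expectation on random start configurations. Theorem 5.1 shows that no polynomial-time algorithm extends this guarantee to all start configurations under the sequential objective, unless P = NP.

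## 6 Conclusions and Discussions

For a robot with a fixed cost ratio, quasi-polynomial time suffices for near-optimal rearrangement unless many types each have many copies. Types with few copies can be localized and merged into a small number of geometric classes. Types with many copies can carry independent bits across the lattice. On square lattices with unrestricted goals, the h-index measures both effects.

**Sharper running times.** In two dimensions, our upper bound has $h^8$ in the exponent, apart from logarithmic factors. The lower bound has essentially $h$. We have not closed this gap. The scheme is also quasi-polynomial rather than polynomial when $h$ is constant, and it is not intended as a practical planner.

**Thin goal regions.** At a fixed cost ratio, Theorem 3.2 covers blocks but not columns. Theorem 5.1 covers columns only when operations are expensive or take priority. Our results do not decide the approximability of pattern $B$ at a fixed ratio.

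**Smaller multiplicities.** Theorem 5.1 uses four copies per type. We do not know whether three suffice.
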